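# A Lower Bound for Linear-Quadratic Decision Processes with Convex Bellman Steps: Sink-of-Verifiable-Line in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Chen, Kou, and Wang solve a class of constrained linear-quadratic Markov decision processes under the assumption that every Bellman minimization is strictly convex in the current action. We determine the complexity of the deterministic members of this class. Computing the optimal actions from one initial state is polynomial-time equivalent to the Sink-of-Verifiable-Line problem. The lower bound holds for a single controller with a scalar action, state-dependent linear bounds, and a state dimension that is an absolute constant. Hence no polynomial-time algorithm exists if there are subexponentially secure indistinguishability obfuscators and injective one-way functions. Under the stronger condition of pathwise convexity, the same problem is solvable in polynomial time. We give two applications of the construction. First, the lower bound holds for one fixed jump system whose only input is its sequence of modes. Second, testing the convexity assumption is coNP-hard in fixed dimension.

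*Key words:* Dynamic programming, Linear-quadratic control, Non-convex quadratic programming, Computational complexity

## 1. Introduction

Dynamic programming replaces a problem over many stages by a sequence of problems over one stage. Chen, Kou, and Wang (2018) study a class in which each one-stage problem is very simple. The dynamics are linear, the costs are quadratic, and the action is a scalar with linear bounds. Their only assumption is that the value of a state-action pair is strictly convex in the action. Their algorithm partitions the state space into polyhedra on which the optimal policy is linear, and they leave open a sharper analysis of its complexity.

The size of the partition does not settle how hard it is to act optimally. Suppose that there is no randomness and that the total cost is convex in all the actions jointly, a condition they call pathwise convexity. Then quadratic programming finds the optimal actions from a given state in polynomial time, however many regions there are. We ask whether such a shortcut exists under their weaker assumption.

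There are reasons to expect one. The assumption excludes all non-optimal stationary points, and in applications the state has only a few coordinates. We show, however, that a shortcut in one fixed dimension would solve every instance of a problem that is hard under cryptographic assumptions. We also prove the converse, so the classification is exact.

### 1.1. Background on Verifiable Lines

An instance of *Sink-of-Verifiable-Line* (SVL) consists of a binary string $y_0$, an integer $K_0$ written in binary, and Boolean circuits Succ and Ver. Put $y_{t+1}=\mathrm{Succ}(y_t,t)$. It is promised that, for $0\le t\le K_0$,
$$\mathrm{Ver}(y,t)=1\iff y=y_t .$$
The task is to find the sink $y_{K_0}$. One can take a single step and recognize any correct point, but the line may be exponentially long.

The problem goes back to Abbott, Kane, and Valiant (2004). Bitansky, Paneth, and Rosen (2015) prove that it has no polynomial-time algorithm if indistinguishability obfuscation and injective one-way functions exist, both with subexponential security.

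SVL is also at least as hard as the promise version of Unique End of Potential Line. In that problem an integer potential increases along a single recognizable line, and one takes $y_t$ to be the last vertex with potential at most $t$. Fearnley et al. (2020) reduce to that problem both the P-matrix linear complementarity problem and the search for the sink of a unique sink orientation given by a circuit.

### 1.2. Main Contribution and Literature Review

We obtain three results for deterministic problems with strictly convex Bellman steps. (1) SVL reduces to such problems in a fixed dimension $m_0$; see Theorem 1. (2) Such problems, in any dimension, reduce to SVL; see Theorem 2. (3) The lower bound persists for a fixed finite list of coefficient matrices, and the convexity assumption is itself coNP-hard to test; see Section 4.

| Hypothesis | Solving from one state | Testing the hypothesis |
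|---|---|---|
| Pathwise convexity | Polynomial (Kozlov et al. 1980) | Polynomial |
| Strictly convex Bellman steps, $m\ge m_0$ | Equivalent to SVL | coNP-hard |

**Table 1.** Deterministic problems with rational data. The second row is proved here.

Explicit solutions of convex constrained problems are studied by Bemporad et al. (2002). The closest lower bound is that of Fearnley et al. (2024), who prove that finding a Karush-Kuhn-Tucker (KKT) point of a box-constrained quadratic program is CLS-complete. Deligkas et al. (2026) study that problem with polynomially bounded coefficients, and Del Pia and Khajavirad (2026) study the role of treewidth in global minimization.

Fearnley et al. (2024) allow many KKT points, and they list the case of a single local minimum, raised by Pardalos and Vavasis (1992), as open. Our instances lie in a much smaller class. Every tail of the problem has a unique KKT point from every feasible state, every Bellman step is strictly convex, and only $m_0$ real numbers pass from one stage to the next.

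Several ingredients come from earlier work. Simulating truncated linear gates by quadratic penalties with slack variables follows Fearnley et al. (2024), and the use of decreasing weights goes back to Krentel (1990). Fearnley et al. (2020) halve a line recursively in their hardness proof for One-Permutation Discrete Contraction. Our upper bound turns a recursion with unique, checkable answers into a line, as in Choudhuri et al. (2019) and Harsha et al. (2023). The new step is to carry out the halving with convex Bellman steps, bounded state dimension, and numbers of polynomial length.

Section 2 states the model and the main theorems. Section 3 gives the construction, and Section 4 gives its two applications. Proofs are in Appendix A.

## 2. A Class of Decision Processes

### 2.1. Formulation

We consider formulation (2) of Chen et al. (2018) with one exogenous state:
$$
\begin{aligned}
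\min_{u_0,\dots,u_n}\quad&\sum_{i=0}^n \begin{pmatrix}u_i\\ \mathbf x_i\end{pmatrix}'C_i\begin{pmatrix}u_i\\ \mathbf x_i\end{pmatrix}\\
\text{s.t.}\quad&F_i'\mathbf x_i\le u_i\le G_i'\mathbf x_i,\qquad \mathbf x_{i+1}=A_i\mathbf x_i+B_iu_i .
\end{aligned}\tag{1}
$$
Here $u_i\in\mathbb R$ and $\mathbf x_i\in\mathbb R^m$. A bound may be absent, as in their inventory and electricity examples. The input lists the rational coefficients of every stage and a feasible rational initial state.

Let $J_i$ be the value function, with $J_{n+1}=0$ and $J_i=+\infty$ at infeasible states. Let $V_i(\mathbf x,u)$ be the cost of stage $i$ plus $J_{i+1}(A_i\mathbf x+B_iu)$. The following is their Assumption 1.

**Assumption 1.** *For every $i$ and every $\mathbf x\in\mathbb R^m$, the function $V_i(\mathbf x,\cdot)$ is strictly convex on the interval where it is less than $+\infty$.*

Call a feasible action sequence *stationary* if the total cost has a nonnegative directional derivative toward every other feasible sequence. This is the KKT condition, and it can be tested by linear programming.

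**Lemma 1.** *Under Assumption 1, the problem starting at any stage and any feasible state has exactly one stationary sequence. This sequence is optimal, and it is a continuous piecewise linear function of the state.*

### 2.2. Complexity

**Theorem 1.** *There is an absolute constant $m_0$ with the following property. From any SVL instance one can construct, in polynomial time, an instance of (1) that has $m=m_0$, has $F_i=0$ for all $i$, and satisfies Assumption 1, together with two initial states such that:*

*(i) From the first state the optimal cost is $0$. For every feasible sequence of cost less than $1$, the sink can be read from the binary digits of the integer nearest to $u_0$.*

*(ii) From the second state, the sink can be recovered in polynomial time from any estimate of the optimal cost with error less than $1$.*

**Theorem 2.** *Under Assumption 1, and with $m$ part of the input, computing the exact optimal sequence of (1) reduces in polynomial time to SVL.*

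**Corollary 1.** *Fix $m\ge m_0$ and consider the instances of (1) that satisfy Assumption 1.*

*(i) Those of dimension $m$ can be solved in polynomial time if and only if those of all dimensions can, and if and only if SVL can.*

*(ii) Such an algorithm would solve P-matrix linear complementarity problems and circuit-described unique sink orientations in polynomial time. It does not exist under the cryptographic assumptions of Section 1.1.*

*(iii) Unless NP = coNP, no NP-hard problem reduces in polynomial time to solving such instances.*

The corollary applies to every algorithm, including one that never forms a partition. It also shows that bounding the dimension by $m_0$ gains nothing, up to polynomial factors. The lower bound extends to the stochastic class, which contains (1).

These are worst-case statements about Assumption 1. They do not concern the two market applications of Chen et al. (2018), which are pathwise convex. Moreover, costs in our instances can be exponentially large, so the error in Theorem 1 is small relative to their scale.

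## 3. The Construction

### 3.1. Programs

We call the coordinates of the state *registers*. Some registers are declared nonnegative, and $\mathcal D$ is the cone of states that respect these declarations. Every admissible action below keeps the state in $\mathcal D$.

A stage is *idle* if its action does not affect the state and its cost has a positive $u^2$ coefficient. Idle stages satisfy Assumption 1 automatically. Every other stage below overwrites one or two registers, whose old contents it does not use, and leaves the others unchanged.

After each stage we insert, for every nonnegative register $x_k$, an idle stage with constraint $0\le u\le x_k$ and cost $u^2$ that leaves the state unchanged. These stages have value zero on $\mathcal D$ and are infeasible outside it. At a non-idle stage, therefore, $V_i(\mathbf x,\cdot)$ is either identically $+\infty$ or equal to $V_i(\tilde{\mathbf x},\cdot)$ for some $\tilde{\mathbf x}\in\mathcal D$. It suffices to verify Assumption 1 on $\mathcal D$, and we work there from now on.

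A *program* is a list of instructions of two kinds:

- A linear instruction is $\mathbf x\leftarrow A\mathbf x$, where $A\mathcal D\subseteq\mathcal D$.
- A *gate* is $x_k\leftarrow[z]_0^r:=\min\{\max\{z,0\},r\}$. Here $x_k$ is a nonnegative register, $z$ is a linear form in other registers, and $r$ is a nonnegative input register.

A program reads its *input* registers without changing them. It begins by setting its *work* registers to zero, and some of these are its *outputs*. All other registers are *passive*: they are neither read nor written.

A linear instruction is implemented by an idle stage with $u\ge0$ and cost $u^2$. A gate of weight $W>0$ is implemented by three stages. The first two are idle, with $u\ge0$ and costs $W(u^2-2u(z-r))$ and $W(u^2+2uz)$. The third chooses $y\in[0,r]$ at cost $W(y-z)^2$ and writes it to $x_k$. After minimizing over the first two actions, the gate costs
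$$W\big\{(y-z)^2-\operatorname{dist}(z,[0,r])^2\big\}.\tag{2}$$
This cost is nonnegative. It vanishes precisely when $y=[z]_0^r$, in which case the gate is *exact*. The *margin* of the gate is $\operatorname{dist}(z,[0,r])$.

For a quadratic form $Q$ in a displacement $h$, we write $\nabla^2f\ge Q$ if $f-Q/2$ is convex. We define $\nabla^2f\le Q$ and $|\nabla^2f|\le Q$ similarly. Subscripts select coordinates, so that $|h_{a,\sigma}|^2=h_a^2+h_\sigma^2$.

**Lemma 2.** *Suppose that a program is followed by stages that satisfy Assumption 1 and whose value function $f$ is finite on $\mathcal D$, with*
$$|\nabla^2f|\le P+w|h_{\mathrm{in},\mathrm{out}}|^2 ,$$
*where $w>0$ and $P$ is a positive semidefinite form in the passive registers. There is a power of two $\Lambda$, depending only on $m$, the number of instructions, and a bound on the magnitudes of their coefficients, and there are gate weights in $\{w,2w,\dots,\Lambda w\}$, all computable in polynomial time, such that:*

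*(i) The stages of the program satisfy Assumption 1, and the value function $g$ at its start satisfies $|\nabla^2g|\le P+\Lambda w|h_{\mathrm{in}}|^2$.*

*(ii) Call a gate with value $y$ held if it is exact and $|\partial f/\partial y|$ is at most $2w$ times its margin, the derivative being taken with all other gate values fixed. If all gates are held, their values are optimal.*

*(iii) Suppose that the subsequent stages consist of a second program, for which the outputs of the first are passive, followed by a value function $\tilde f$ with Lipschitz gradient. Suppose that the gates of the first program are held, with $\tilde f$ in place of $f$, and that those of the second are optimal given the first. Then the joint choice is optimal.*

Part (i) does not enlarge the bound $P$ on passive registers. This is what will keep our numbers short.

In the next lemma, a nonnegative register $a$ plays the role of the constant $1$, and $N=2^\nu\ge4$.

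**Lemma 3.** *The following programs can be constructed in polynomial time, with dyadic coefficients and an absolutely bounded number of registers. The statements refer to exact gates and $a>0$.*

*(i) Suppose that one or two inputs, divided by $a$, lie within $1/4$ of integers in $\{0,\dots,N\}$. The program produces in succession the output bits $b$ of a given circuit on these integers. Each appears as the value $ba$ of a gate with upper bound $a$ and margin at least $a$.*

*(ii) Let a circuit recognize $X\subseteq\{1,\dots,N-1\}$. For every real input $v$, the program ends in a gate with upper bound $a$ and value $\min\{4\operatorname{dist}(v,aX),a\}$. The set $X$ may depend on an integer supplied by a second input as in (i).*

### 3.2. A Simple Case: One Step Along the Line

Choose $K=2^k$ with $K\ge K_0$ and $k$ minimal. For $0\le t\le2K$, let $z_t$ be the integer whose binary expansion consists of a $1$, then $t$ in $k+2$ digits, then $y_{\min\{t,K_0\}}$. All these integers lie in $\{1,\dots,N-1\}$ for some $N=2^\nu$ with $\nu$ polynomial. Circuits can recognize them, read their indices, and map $z_t$ to $z_{t+1}$.

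Our main registers are $a,p,q\ge0$ and $\sigma\in\mathbb R$. With $\rho=7/32$, define
$$H_T(a,p,q)=\big(p-(T+\rho)a\big)_+^2+\big(q-(N-T+\rho)a\big)_+^2 .$$
This function penalizes a wrong guess $v$ of $Ta$, because
$$H_T(a,v,Na-v)=\big(|v-Ta|-\rho a\big)_+^2.\tag{3}$$

We build blocks of stages $\mathcal B_0,\mathcal B_1,\dots$. When $\sigma/a$ is close to $z_t$, the value of $\mathcal B_j$ is $H_T$, where $T$ lies $2^j$ steps further along the line.

Block $\mathcal B_0$ uses Lemma 3(i) to compute the bits of $z_{t+1}$ and sums them into an output $Y=z_{t+1}a$. It then charges
$$(p-Y-\rho a)_+^2+(q-Na+Y-\rho a)_+^2.\tag{4}$$
Each term takes one idle stage, since $\ell_+^2=\min_{u\ge0}(\ell+u)^2$.

### 3.3. The General Case

**Proposition 1.** *For $0\le j\le k+1$, one can construct in polynomial time a block $\mathcal B_j$ with dyadic coefficients and $m_0$ registers that satisfies Assumption 1. Its value $U_j$ is finite on $\mathcal D$ and depends only on $(a,\sigma,p,q)$. There are numbers $L_j\ge2M_j\ge2$ of polynomial length such that*
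$$|\nabla^2U_j|\le L_j|h_{a,\sigma}|^2+M_j|h_{p,q}|^2.\tag{5}$$
*If $t+2^j\le2K$, $|\sigma-z_ta|\le a/8$, and $p,q\le Na$, then*
$$U_j(a,\sigma,p,q)=H_{z_{t+2^j}}(a,p,q).\tag{6}$$

Block $\mathcal B_{j+1}$ must advance twice as far as $\mathcal B_j$ while containing only one copy of it. Its first action guesses the midpoint. If the guess is wrong, $\mathcal B_j$ runs from the original point, and (3) pulls the guess toward the midpoint. If the guess is right, the verifier detects this, and $\mathcal B_j$ runs from the midpoint. The difficulty is to keep the cost convex in the guess during the changeover.

Fix one $\Lambda$ that serves in Lemma 2 for all our programs, and put
$$\delta=\frac1{2N\Lambda},\qquad\varepsilon=\frac{\delta}{2\Lambda M_j},\qquad\Theta=10N^4\Lambda L_j.\tag{7}$$
The programs use $\varepsilon$ only as a factor smaller than $1$, so $\Lambda$ can be fixed first. Let $X=\{z_t:t+2^{j+1}\le2K\}$. When $\sigma/a$ is within $1/4$ of some $s=z_t\in X$, write $T=z_{t+2^j}$ and $T'=z_{t+2^{j+1}}$.

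The block has six parts. We describe the programs by their exact values.

**1. Guess.** Choose $v\in[0,Na]$ at no cost. Store $v$ and $\bar v=Na-v$ in nonnegative registers.

**2. Wall.** Choose $u\ge0$ and store $\tau=v+u$ in a signed register. Compute $D=\min\{4\operatorname{dist}(\sigma,aX),a\}$ and
$$\gamma=Na-(N+1)[2D-a]_0^a .$$
Charge $(\tau-\gamma)^2$. Multiply all costs of this part by $2\Theta$. The wall supplies convexity when $\sigma$ encodes no valid starting point.

**3. Well.** Compute the bits of the integer nearest to $v/a$, and sum them into an output $Y$ equal to $a$ times that integer. Charge $(v-Y)^2$. Multiply all costs of this part by $\delta$. The well supplies convexity where (3) is flat.

**4. Switch.** Apply Lemma 3(ii) to $\{T\}$, and let $e$ be $8$ times its last gate. Thus
$$e=\min\{32|v-Ta|,\,8a\}.$$
This requires recognizing $T$, but not computing it. By separate uses of Lemma 3(i), obtain gates $s_i,v_i\in[0,a]$ for the bits of the integers nearest to $\sigma/a$ and $v/a$. Compute
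$$
\begin{aligned}
\alpha&=[e-4a]_0^a,&\alpha_i&=[e-4a-8(a-s_i)]_0^a,\\
\beta&=[4a-e]_0^a,&\beta_i&=[4a-e-8(a-v_i)]_0^a,\\
\xi_p&=[N(e-5a)]_0^{v},&\xi_q&=[N(e-5a)]_0^{\bar v}.
\end{aligned}
$$
The output is $\xi=(\xi_a,\xi_\sigma,\xi_p,\xi_q)$, where
$$\xi_a=\alpha+\varepsilon\beta,\qquad\xi_\sigma=\sum_{i<\nu}2^i(\alpha_i+\varepsilon\beta_i).$$
The sum is accumulated one term at a time. The registers $\xi_a,\xi_p,\xi_q$ are nonnegative, and $p,q$ are passive.

**5. Relay.** With $\xi$ passive, compute $e$ afresh, and output
$$y_p=[N(2a-e)]_0^p,\qquad y_q=[N(2a-e)]_0^q.$$

**6. Call.** Set $(a,\sigma,p,q)\leftarrow\xi+\varepsilon(0,0,y_p,y_q)$ and run $\mathcal B_j$.

Finally, multiply every cost in the block, including those of $\mathcal B_j$, by $\varepsilon^{-2}$. All blocks reuse the same registers.

| Range of $e$ | State passed to $\mathcal B_j$ | Value of $U_j$ |
|---|---|---|
| $[7a,8a]$ | $(a,sa,v,\bar v)$ | Given by (3) |
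| $[5a,7a]$ | $(a,sa,\xi_p,\xi_q)$, with $\xi_p\le v$, $\xi_q\le\bar v$ | $0$ |
| $[4a,5a]$ | $(\alpha,s\alpha,0,0)$ | $0$ |
| $[2a,4a]$ | $\varepsilon(\beta,T\beta,0,0)$ | $0$ |
| $[0,2a]$ | $\varepsilon(a,Ta,y_p,y_q)$ | $\varepsilon^2H_{T'}(a,y_p,y_q)$ if $p,q\le Na$ |

**Table 2.** The changeover when all gates are exact.

In the middle three rows of Table 2, the starting point changes from $s$ to $T$ by way of the origin. Both $U_j$ and its gradient vanish along this route, so the large weights of the switch add no curvature. Only the relay moves while the gradient of the second call is nonzero. Its weights need to dominate $\varepsilon^2M_j$ rather than $\varepsilon^2L_j$, which is why (5) keeps two separate bounds.

## 4. Two Applications

### 4.1. Application One: A Fixed Jump System

The coefficients in Theorem 1 vary with time and have many digits. Neither feature is needed when the coefficients may depend on an exogenous mode, as they do in Chen et al. (2018).

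**Proposition 2.** *There are a fixed dimension, a fixed initial state, and a fixed finite list of modes $(A_s,B_s,C_s,F_s,G_s)$ with entries in $\{0,\frac12,\pm1,2\}$, some without an upper bound, for which SVL reduces in polynomial time to the following problem: given a sequence of modes that satisfies Assumption 1, estimate the optimal cost with error less than $1$.*

### 4.2. Application Two: Testing the Assumption

For (1), pathwise convexity is the positive semidefiniteness of one explicit matrix. Assumption 1 is harder to recognize.

**Proposition 3.** *Deciding whether an instance of (1) satisfies Assumption 1 is coNP-hard, even for $m=m_0$.*

## 5. Conclusion and Future Research

For deterministic problems, strict convexity of each Bellman step makes the optimum unique and easy to verify. Finding it is nevertheless equivalent to SVL, already in a fixed dimension. A polynomial-time successor to the partitioning algorithm must therefore use more than Assumption 1, unless SVL is easy.

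We have not optimized $m_0$, and the smallest hard dimension remains open. The construction uses state-dependent upper bounds, and it would be useful to know whether constant bounds suffice in fixed dimension. For a branching Markov chain our lower bound applies, but Theorem 2 gives no matching upper bound.

## Appendix A: Proofs

**Proof of Lemma 1.** We use backward induction, the claim being trivial at stage $n+1$. Let $\mathbf w(\cdot)$ be the optimal sequence from stage $i+1$. By induction, $V_i(\mathbf x,\cdot)$ is continuous and piecewise quadratic, with finitely many pieces, on a closed interval. Strict convexity makes the leading coefficient of any unbounded piece positive. Hence there is a unique optimal action. The resulting optimal sequence is stationary.

Conversely, let $(u,\mathbf w_0)$ be stationary. Varying only the tail gives $\mathbf w_0=\mathbf w(A_i\mathbf x+B_iu)$. Let $\tilde u$ be another admissible action with a feasible continuation, and put $u_\lambda=u+\lambda(\tilde u-u)$. The path
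$$\lambda\mapsto\big(u_\lambda,\ \mathbf w(A_i\mathbf x+B_iu_\lambda)\big),\qquad0\le\lambda\le1,$$
is feasible, continuous, and piecewise linear, and its cost is $V_i(\mathbf x,u_\lambda)$. By stationarity, the right derivative of this cost at $0$ is nonnegative. Convexity then shows that $u$ is optimal.

By the KKT conditions, the graph of the stationary sequence as a function of $\mathbf x$ is a finite union of polyhedra, one for each active set. Each is the graph of a single-valued function, which must be affine. Finitely many closed affine pieces of a single-valued function give continuity. □

The next proofs use three elementary facts. Let $g(\mathbf x)$ be the minimum of $\phi(\mathbf x,u)$ over $0\le u\le r(\mathbf x)$, with $r$ linear, or over $u\ge0$.

**(F1)** If $\nabla^2\phi\ge-Q$ and $Q$ does not involve $h_u$, then $\nabla^2g\ge-Q$. Indeed, partial minimization preserves convexity.

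**(F2)** The function $g$ is the infimum of the functions $\phi(\mathbf x,\kappa r(\mathbf x))$ with $\kappa\in[0,1]$, or of the functions $\phi(\mathbf x,u)$ with $u\ge0$. Any upper bound on $\nabla^2$ common to these functions holds for $g$, because an infimum of concave functions is concave.

**(F3)** A continuous piecewise quadratic function with $|\nabla^2f|\le L|h|^2$ has an $L$-Lipschitz gradient, which extends to the boundary of its convex domain. Further second-order bounds on such a function need only be checked almost everywhere.

We also use the inequality $2(b-c)^2\ge b^2-2c^2$.

**Proof of Lemma 2.** (i) We go backward through the instructions and maintain a bound $P+\omega|h|^2$, where $h$ ranges over input and work registers. Initially $\omega=w$. A linear instruction multiplies $\omega$ by at most $\max\{1,\|A\|^2\}$.

For a gate with continuation $f_1$, take $W=\omega$ and put
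$$\phi(\mathbf x,y)=\omega(y-z)^2+f_1(\mathbf x\text{ with }x_k=y).$$
The curvature of $\phi$ in $y$ is at least $2\omega-\omega>0$, which gives Assumption 1. Writing $h_z$ for the displacement of $z$, we have
$$\nabla^2\phi\ge2\omega(h_y-h_z)^2-P-\omega|h|^2-\omega h_y^2\ge-P-\omega|h|^2-2\omega h_z^2.$$
By (F1), $\min_y\phi$ obeys the last bound. By (F2), it also obeys the upper bound
$$P+\omega|h|^2+\omega h_r^2+2\omega(|h_r|+|h_z|)^2.$$
The two idle stages add $-\omega\{(z-r)_+^2+(-z)_+^2\}$, whose second derivative has absolute value at most $2\omega\{(h_z-h_r)^2+h_z^2\}$.

Thus $P$ is unchanged, and $\omega$ grows by a factor $O(1+\|z\|^2)$. Bound each factor by a power of two and let $\Lambda$ be their product. The initial zeroing removes the work registers from the bound.

(ii) Let $\Psi$ be $f$ plus the sum of the costs (2), viewed as a function of the gate values. It is continuously differentiable, and its domain is a box because the upper bounds are inputs.

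At an exact gate, the derivative of (2) in $z$ is $-2W(y-[z]_0^r)=0$. Its derivative along a feasible change $d$ of $y$ is $2W|d|$ times the margin. If all gates are held, every feasible directional derivative of $\Psi$ is therefore nonnegative.

Complete these gate values with optimal idle actions and an optimal continuation. The total cost of any feasible sequence is at least $\Psi$ at its gate values, with equality for this completion. The completion is therefore stationary, and Lemma 1 shows that it is optimal.

(iii) Let $\Psi$ be $\tilde f$ plus the costs (2) of both programs. Its directional derivative is a sum of two parts, one for each program. The first is nonnegative as in (ii), and the second is nonnegative by optimality. We conclude by Lemma 1 as before. □

**Proof of Lemma 3.** By homogeneity take $a=1$.

(i) Suppose that $x$ is within $1/4$ of an integer $\hat x$, and let $\theta$ be an integer. The gate $[6(x-\theta)+7/2]_0^1$ equals $1$ if $\hat x\ge\theta$ and $0$ otherwise. In both cases its margin is at least $1$. Taking $\theta=2^i$ for decreasing $i$, and subtracting $2^i$ times the result each time, extracts the binary digits of $\hat x$.

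Store all wire values computed so far as the binary digits of one register. To read a wire, copy this register and extract digits from the copy. The NAND of bits $b,b'$ is the threshold test $2-b-b'\ge1$. Its result is stored by adding a suitable power of two times the gate value. A bounded number of registers and polynomially many instructions suffice.

(ii) Replace $v$ by $x=N[v/N]_0^1$. Since $X\subseteq[1,N-1]$, the required value is unchanged. On a copy of $x$, perform $x\leftarrow|x-2^i|$ for $i=\nu-1,\dots,0$. These operations preserve the distance to $\mathbb Z$ and end in $[0,1]$. That distance is then $d=1/2-|x-1/2|$. Each absolute value takes one gate, since $|x|=2N[x/N]_0^1-x$ for $|x|\le N$.

Use (i) on the original $x$ to compute a membership gate $b\in[0,1]$, and output $[4d+4(1-b)]_0^1$. If $d>1/4$, the output is $1$ whatever the value of $b$. If $d\le1/4$, then $b$ correctly indicates whether the nearest integer belongs to $X$. The output is as claimed in both cases. □

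**Proof of Proposition 1.** For $j=0$, regard $a,\sigma,p,q$ as inputs. The function (4) satisfies the hypothesis of Lemma 2 with $P=0$ and $w=32N^2$. Hence (5) holds with $M_0=32N^2\Lambda$ and $L_0=2M_0$.

Under the conditions of (6), at exact gate values, the derivative of (4) in any bit of $Y$ has absolute value at most $4N^2a$, and the margin is at least $a$. The derivatives in all other gates vanish. All gates are held, which proves (6). Here and below, the case $a=0$ follows by continuity.

Assume the result for $j$, and write $U,L,M$ for $U_j,L_j,M_j$. By (7),
$$2M\varepsilon\le1,\qquad\Lambda\varepsilon\le\delta/2 .$$
Later parts of the block do not use the registers written by the wall or the well. These two parts can therefore be analyzed as if the horizon ended after them, and their values add. Before the final rescaling, the state-action value of the guess is
$$V=2\Theta Z+\delta R+\Gamma,$$
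where $Z$ and $R$ are the unscaled values of the wall and the well, and $\Gamma$ is the value of parts 4–6.

*Step 1: the wall.* Let $E(a,\sigma,\tau)$ be its value after $\tau$ is stored. The register $\tau$ is passive, and
$$|\nabla^2(\gamma^2-2\tau\gamma)|\le h_\tau^2+6h_\gamma^2 .$$
Apply Lemma 2 to this function with $w=6$, and add back $\tau^2$. We obtain
$$h_\tau^2-6\Lambda|h_{a,\sigma}|^2\le\nabla^2E\le3h_\tau^2+6\Lambda|h_{a,\sigma}|^2.\tag{8}$$
In particular, the stage that chooses $\tau$ satisfies Assumption 1. Since $Z=\min_{u\ge0}E(a,\sigma,v+u)$, facts (F1) and (F2) give
$$-6\Lambda|h_{a,\sigma}|^2\le\nabla^2Z\le3h_v^2+6\Lambda|h_{a,\sigma}|^2.\tag{9}$$

The function $E$ is nonnegative and strictly convex in $\tau$, and it vanishes when $\tau$ equals the exact value of $\gamma$. That value is $Na$ if $\operatorname{dist}(\sigma,aX)\le a/8$, and it is $-a$ if $\operatorname{dist}(\sigma,aX)\ge a/4$. Thus, for $0\le v\le Na$,
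$$Z=\begin{cases}0&\text{if }\operatorname{dist}(\sigma,aX)\le a/8,\\E(a,\sigma,v)&\text{if }\operatorname{dist}(\sigma,aX)\ge a/4.\end{cases}\tag{10}$$

*Step 2: the well.* Apply Lemma 2 to $(v-Y)^2$ with $w=N\ge4$. This gives
$$|\nabla^2(\delta R)|\le\tfrac12|h_{a,v}|^2.\tag{11}$$
If $|v-Ta|\le a/4$, the derivative in each bit of $Y$ has absolute value at most $Na/2$ at the exact gate values. All gates are held, so
$$R=(v-Ta)^2\qquad\text{when }|v-Ta|\le a/4.\tag{12}$$

*Step 3: global bounds for the relay and the switch.* By (5), the continuation $U(\xi+\varepsilon(0,0,y_p,y_q))$ has second derivative bounded in absolute value by
$$L|h_\xi|^2+2M\varepsilon^2|h_{y_p,y_q}|^2.$$
Apply Lemma 2 to the relay with $w=\varepsilon$. Its value $\Phi(a,\sigma,v,p,q;\xi)$ satisfies
$$|\nabla^2\Phi|\le L|h_\xi|^2+\Lambda\varepsilon|h_{a,\sigma,v,p,q}|^2.\tag{13}$$

Next apply Lemma 2 to the switch with $w=3N^2L$ and $P=\Lambda\varepsilon|h_{p,q}|^2$. Substituting $\bar v=Na-v$ gives $|h_{a,\sigma,v,\bar v}|^2\le3N^2|h_{a,\sigma,v}|^2$. Together with (11), this yields
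$$|\nabla^2(\Gamma+\delta R)|\le\Theta|h_{a,\sigma,v}|^2+\Lambda\varepsilon|h_{p,q}|^2.\tag{14}$$
Every stage after the guess now satisfies Assumption 1.

*Step 4: the value $\Gamma$ near a valid starting point.* Let $a>0$ and $|\sigma-sa|<a/4$ with $s\in X$. We allow arbitrary $p,q\ge0$. Both $s$ and $T$ are starting points covered by (6) at level $j$. By (6) and continuity of the gradient, $\nabla U$ vanishes at $(b,sb,0,0)$ and $(b,Tb,0,0)$ for every $b\ge0$.

With $e$ denoting its exact value, we claim that
$$\Gamma=\begin{cases}(|v-Ta|-\rho a)_+^2&\text{if }e\ge2a,\\\Phi\big(a,\sigma,v,p,q;(\varepsilon a,\varepsilon Ta,0,0)\big)&\text{if }e\le2a.\end{cases}\tag{15}$$

The only switch gates on which $\xi$ depends directly are $\alpha,\alpha_i,\beta,\beta_i,\xi_p,\xi_q$. Each enters one coordinate with a coefficient at most $N$. Their formulas show that each has margin at least $a$ when $e\ge7a$ or $e\le2a$. For $\beta_i$ and $e\ge7a$, this uses only $v_i\le a$, so it remains true when $v/a$ is far from an integer. In these two ranges, the exact switch is therefore held, in the sense of Lemma 2(iii), whenever
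$$|\nabla U|\le6NLa\tag{16}$$
at the state passed to $\mathcal B_j$. We consider three cases.

(a) Let $e\ge7a$. Exact gates pass the state $(a,sa,v,\bar v)$. It lies within $Na$ of $(a,sa,0,0)$, so (16) holds. The relay outputs are zero with margin at least $5Na$. By (6), the derivatives in them are at most $2\varepsilon Na$ in absolute value, so the relay is held. Lemma 2 and (3) give (15).

(b) Let $2a\le e\le7a$. Exact gates pass one of the states in the middle three rows of Table 2. We have $v\le(T+\rho)a$ and $\bar v\le(N-T+\rho)a$. By (6), both $U$ and $\nabla U$ vanish at these states. All gates are held, and $\Gamma=0$.

(c) Let $e\le2a$. Take the switch to be exact, so that $\xi=(\varepsilon a,\varepsilon Ta,0,0)$. Take the relay gates to be optimal for this $\xi$; they need not be exact. Put $\mu=\max\{y_p,y_q\}$.

The relay's own value of $e$ is nonnegative, so the argument $z$ of its two output gates is at most $2Na$. No later gate of the relay reads these outputs. By (5), both $|\partial_pU|$ and $|\partial_qU|$ are at most $\sqrt2M\varepsilon\mu$ at the state passed on. If $\mu>0$, optimality in the larger output, whose weight is $W\ge\varepsilon$, gives
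$$2W(\mu-z)\le\sqrt2M\varepsilon^2\mu .$$
Hence $\mu\le2Na+\mu/2$, and so $\mu\le4Na$. It follows that $|\nabla U|\le\sqrt2L\varepsilon\mu$ satisfies (16). Lemma 2(iii) completes the proof of (15).

*Step 5: convexity in the guess.* We prove that, on the whole domain $\{a,p,q\ge0,\ 0\le v\le Na\}$,
$$\nabla^2V\ge\frac\delta2h_v^2-13\Theta\Lambda|h_{a,\sigma}|^2-\Lambda\varepsilon|h_{p,q}|^2.\tag{17}$$
By (9), (14), and (F3), it suffices to check this almost everywhere.

If $\operatorname{dist}(\sigma,aX)>a/4$, then (8), (10), and (14) give (17), with the larger coefficient $\Theta$ on $h_v^2$.

Otherwise we may assume the setting of Step 4. By (9), it suffices to show that
$$\nabla^2(\Gamma+\delta R)\ge\frac\delta2h_v^2-\Theta|h_{a,\sigma}|^2-\Lambda\varepsilon|h_{p,q}|^2.\tag{18}$$
If $e>7a$, then (15) gives
$$\nabla^2\Gamma=2\big(h_v-(T\pm\rho)h_a\big)^2\ge h_v^2-2N^2h_a^2,$$
and (18) follows from (11).

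If $e<7a$, then (12) gives $\nabla^2(\delta R)\ge\delta h_v^2-2\delta N^2h_a^2$. For $2a<e<7a$ we have $\Gamma=0$. For $e<2a$, equations (13) and (15) give
$$\nabla^2\Gamma\ge-L\varepsilon^2(1+N^2)h_a^2-\Lambda\varepsilon|h_{a,\sigma,v,p,q}|^2.$$
Since $\Lambda\varepsilon\le\delta/2$, (18) holds in both ranges. This proves (17), and hence Assumption 1 for the guess.

*Step 6: the new value function.* We have $U_{j+1}=\varepsilon^{-2}\min_{0\le v\le Na}V$. By (9) and (14),
$$\nabla^2V\le7\Theta h_v^2+13\Theta\Lambda|h_{a,\sigma}|^2+\Lambda\varepsilon|h_{p,q}|^2.$$
Applying (F2) to this bound and (F1) to (17) gives (5), with
$$M_{j+1}=\frac\Lambda\varepsilon=4N\Lambda^3M_j,\qquad L_{j+1}=\frac{20N^2\Theta\Lambda}{\varepsilon^2}=\frac{200N^6\Lambda^2}{\varepsilon^2}L_j\ge2M_{j+1}.$$

To prove (6), let $|\sigma-sa|\le a/8$ and $p,q\le Na$. Then $Z=0$ by (10). When $e\le a/2$, the exact relay outputs are $p$ and $q$, with margins at least $Na/2$. By (6) at level $j$, the derivatives in these outputs have absolute value at most $2\varepsilon^2Na\le\varepsilon Na$. The relay is therefore held. By (12) and (15),
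$$V=\delta(v-Ta)^2+\varepsilon^2H_{T'}(a,p,q)$$
for $v$ near $Ta$. Convexity makes $v=Ta$ the global minimizer, and (6) follows at level $j+1$.

Finally, the recursions give $\log M_j=O((j+1)\log(N\Lambda))$ and $\log L_j=O((j+1)^2\log(N\Lambda))$. The accumulated rescaling factors also have polynomial length. Each $M_j$ is a power of two, so all coefficients are dyadic. Each level adds polynomially many stages and reuses a bounded set of registers. □

**Proof of Theorem 1.** Use the block $\mathcal B_{k+1}$, with all registers other than $a,\sigma,p,q$ initially zero.

For (i), start from $(1,z_0,0,0)$. By (6) the optimal cost is $0$, and by Step 6 the optimal first action is $z_K$. By (17), every feasible sequence costs at least
$$\frac{\delta}{4\varepsilon^2}(u_0-z_K)^2\ge4(u_0-z_K)^2.$$
A cost below $1$ forces $|u_0-z_K|<1/2$. The last digits of $z_K$ are the sink.

For (ii), start from $(1,z_0,N,0)$. The optimal cost is $(N-z_{2K}-\rho)^2$. The numbers $(d-\rho)^2$, for integers $d\ge1$, are more than $2$ apart. An estimate with error less than $1$ therefore determines $z_{2K}$, whose last digits are again the sink. □

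**Proof of Theorem 2.** Eliminate the states and clear denominators, obtaining a quadratic program with integer data of polynomial length. Fix a prefix $(u_0,\dots,u_{i-1})$ that has a feasible continuation. Suppose that it has common denominator $d$ and entries of magnitude at most $b$, where $b\ge1$.

Consider the optimal tail together with its multipliers. The KKT conditions for its active set define a polyhedron whose integer matrix does not depend on the prefix and whose right-hand side is affine in the prefix. This polyhedron contains no line, since the tail is unique and the multipliers are nonnegative. Apply Cramer's rule at a vertex. We obtain an integer $\Delta\ge2$, computable in polynomial time and independent of $i$ and the prefix, such that each entry $u$ of the optimal tail satisfies $|u|\le\Delta b$ and $du$ has denominator at most $\Delta$.

The following recursive procedure at level $i$ returns the optimal tail. At level $n+1$ it returns the empty sequence.

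1. By linear programming, find the interval of actions $u_i\in[-\Delta b,\Delta b]$ that are admissible and have a feasible continuation.
2. Minimize $V_i$ over the multiples of $1/(4\Delta^2d)$ in this interval by binary search, comparing values at adjacent points. Each value is obtained by a call at level $i+1$. By strict convexity, the result is within $1/(4\Delta^2d)$ of $u_i^*$. If the interval contains no grid point, either endpoint has this property.
3. Recover $du_i^*$ by continued fractions. This is possible because distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$.
4. Make one more call at $u_i^*$, and return the resulting tail.

Throughout the recursion, $d\le(4\Delta^2)^{n+1}$ and $b\le\Delta^{n+1}$. All numbers therefore have polynomial length. By repeating the last call, we may assume that each invocation at a level $i\le n$ makes exactly $c$ calls, for a polynomially bounded $c\ge2$.

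For $0\le t<c^{n+1}$, write $t$ in base $c$ as $t_0t_1\cdots t_n$. Just before the $(t+1)$st call at level $n+1$, the active invocation at level $i$ has received exactly $t_i$ answers. Let $y_t$ list these answers for all levels, in a canonical encoding of fixed polynomial length. Let $y_{c^{n+1}}$ encode the final answer.

To compute $y_{t+1}$ from $y_t$, give the empty answer to level $n$. Whenever a level has $c$ answers, clear its list and pass its result to the level above. This takes polynomial time.

To verify a proposed $y_t$, check its format and list lengths, and proceed from level $0$ downward. The argument of each call is determined by answers already checked. Test each stored answer for feasibility and stationarity at that argument. By Lemma 1, exactly one answer passes. The final string is tested in the same way. The verifier thus accepts $y_t$ and nothing else at index $t$. Converting the two algorithms into circuits gives the required SVL instance. □

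**Proof of Corollary 1.** Part (i) follows from Theorems 1 and 2, after padding with unused registers. Part (ii) follows from the results quoted in Section 1.1. For (iii), the optimal sequence is unique, has polynomial length, and can be verified by Lemma 1. A nondeterministic machine can guess and check the answer to every query that satisfies Assumption 1. Any language decided in polynomial time with such queries therefore lies in NP $\cap$ coNP. □

**Proof of Proposition 2.** Add $m_0+O(1)$ scratch registers to the instance of Theorem 1. Use the following finite list of modes, for all distinct registers $x_k,x_l$:

- idle modes with $u\ge0$ and cost $u^2$ that replace $x_k$ by $0$, $2x_k$, $x_k/2$, or $x_k\pm x_l$;
- idle modes with $u\ge0$ and cost $u^2+x_kx_l$ that leave the state unchanged;
- modes with zero cost that write $u$ to $x_k$, subject to $u\ge0$ or to $0\le u\le x_l$.

Modes of the first kind compute any linear form with dyadic coefficients in polynomially many steps.

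To simulate stage $i$, compute $G_i'\mathbf x$ if that bound is present, and write the action to a scratch register by a mode of the third kind. Next compute each entry of $C_i(u,\mathbf x')'$ and charge its product with the corresponding entry of $(u,\mathbf x')'$. Finally compute $A_i\mathbf x+B_iu$ in scratch registers and copy it back.

At the only non-idle stage of this simulation, the state-action value is $V_i(\mathbf x,u)$, whatever the scratch registers contain. Assumption 1 and the optimal cost are therefore preserved. The initial state in Theorem 1(ii) can be loaded from the first unit vector by modes of the first kind. □

**Proof of Proposition 3.** Given a Boolean circuit, encode its satisfying assignments as a set $X\subseteq\{1,\dots,N-1\}$ by prefixing a $1$. Start with the guess stage of Section 3.3, now with cost $v^2/(4N^2)$. Compute
$$D=\min\{4\operatorname{dist}(v,aX),a\},\qquad y=[2a-3D]_0^a,$$
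and charge $-ay$. Lemma 2 with $w=1$ gives Assumption 1 at every stage after the first. Whenever the exact value of $D$ is $0$ or $a$, the last gate has margin $a$, and all gates are held.

If $X$ is empty, then $V_0=v^2/(4N^2)$ wherever it is finite, and Assumption 1 holds.

If $x\in X$, take $a=1$. Then
$$V_0(x)\le-\tfrac34,\qquad V_0(x+\tfrac12)\ge0,\qquad V_0(N)=\tfrac14.$$
We have $x+\frac12=(1-\lambda)x+\lambda N$ for some $0<\lambda\le\frac12$. Convexity would give $V_0(x+\frac12)\le-\frac14$, a contradiction. Thus Assumption 1 holds exactly when the circuit is unsatisfiable. □
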